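\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{The Price of Fixed Weights in Robust Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust best subset selection becomes much cheaper if observation weights are computed once and every candidate model is then fitted by weighted least squares. We determine, up to logarithmic factors, what the best possible fixed weights lose against refitting. Consider $n$ Gaussian observations on $p$ predictors, a fraction $\varepsilon$ of which are outliers. Refitting separates a correct model from a neighbouring one when their relative prediction errors differ by $1/n+\varepsilon^2$. Fixed weights need a further $\varepsilon p/n$, however they are computed. For two misspecified models the rate rises from $n^{-1/2}+\varepsilon$ to $n^{-1/2}+\varepsilon+p/n$, and a single outlier causes this loss for all weights that retain half of the data. Fixed weights therefore match refitting at every contamination level exactly when $p$ is at most of order $\sqrt n$. The first loss reflects a general fact: every estimator of a regression vector has error of order $\sqrt{\varepsilon p/n}$ in some prespecified contrast, although each contrast can be estimated separately with no dependence on $p$.
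\end{abstract}

\section{Introduction}\label{sec:intro}
Best subset selection (BSS) compares models of equal size through their residual sums of squares, and one bad observation can reverse any of these comparisons. The usual remedy gives each candidate model its own robust fit \citep{mw05,th22}. Robust fits are expensive, so it is tempting to reuse their weights. \citet{sz02} reuse them across bootstrap samples. The FAMM procedure of \citet{hmt26} also reuses them across models. It takes the weights of one MM-estimator \citep{yo87} of the full model, fits each candidate by weighted least squares (WLS), and passes the reweighted data to the COMBSS search of \citet{mo24}.

The purpose of FAMM is to handle many predictors, but its consistency theory keeps their number $p$ fixed. This leaves open the question on which the approach depends: \emph{can one set of weights protect every submodel as well as that model's own robust fit would?} The same question arises whenever outliers are removed from a dataset before the analysis has been chosen.

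We answer it in the minimax sense, optimising over all ways of computing the weights. Table~\ref{tab:rates} gives the results for $n$ observations of which $m=\varepsilon n$ are outliers. Refitting has rates free of $p$, while fixed weights pay an additional term. Up to logarithms, this term is negligible for every $m$ if and only if $p\lesssim\sqrt n$. When $p$ is proportional to $n$ the difference is large. In a well-conditioned design, one outlier then makes fixed weights misrank two models whose prediction errors differ by a constant factor, whereas refitting tolerates a constant fraction of outliers.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Task & Refitted & Fixed\\
\midrule
Correct model against a neighbour (Theorem~\ref{thm:sel}) & $n^{-1}+\varepsilon^2$ & $n^{-1}+\varepsilon^2+\varepsilon p/n$\\
Two models of equal size (Theorem~\ref{thm:path}) & $n^{-1/2}+\varepsilon$ & $n^{-1/2}+\varepsilon+p/n$\\
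One linear contrast (Theorem~\ref{thm:con}) & $n^{-1/2}+\varepsilon$ & $n^{-1/2}+\varepsilon+\sqrt{\varepsilon p/n}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates up to logarithmic factors. The first two rows give the smallest relative gap in prediction error that can be resolved, and the last gives the standardised estimation error. The second row concerns weights that retain half of the data.}
\label{tab:rates}
\end{table}

The usual minimax theory does not reveal this loss. The squared Euclidean rate in robust regression is $p/n+\varepsilon^2$ \citep{ga20}, and one estimator attains it. The loss appears only when a shared fit is used to answer a particular question.

\citet{mi26} introduced the price of filtering data once for several learners. Their lower bound concerns scalar location and comes from including an unsuitable learner, and they measure the price empirically in larger problems. \citet{ha22} study the cost of outputting a single hypothesis from the class under targeted poisoning in classification, and \citet{cc23} study the cost of affine equivariance in mean estimation. The rate $\varepsilon+\sqrt{\varepsilon p/n}$ occurs in \citet{iv26}, as a lower bound on how far a Gaussian mean estimator moves when the sample is edited, and a similar term occurs in robust mean testing \citep{ca23}. The direction of that movement may depend on the clean sample. Our lower bounds concern error about the truth, for outliers and a question that are both fixed before the clean sample is drawn.

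Our main lower bound adapts the score identity behind fingerprinting arguments in differential privacy \citep{bu14,cw23}, and uses Kashin's representation to turn a hidden direction into a subset of predictors. The upper bounds use the resilience principle of \citet{sc18}, with deletion estimates of the same form as those that \citet{az25} obtain for clean data.

Section~\ref{sec:prelim} sets out the model and the weighting rules. Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
We observe rows $z_i=(x_i,y_i)\in\R^{p+1}$ for $i=1,\dots,n$, and write $Z=(X,y)$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

\subsection{Contamination Model}
A \emph{configuration} consists of a positive definite matrix $\Sigma$, a set $O$ of at most $m$ indices, and arbitrary fixed values $z_i$ for $i\in O$. The remaining rows are \emph{clean}: they are independent $N(0,\Sigma)$ vectors. Put $\varepsilon=m/n$ and $L=\log(e/\varepsilon)$.

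Throughout, $\gamma\in(0,1/2)$ is a fixed error probability. The positive constants $c,C$, and those implicit in $\lesssim$, depend only on $\gamma$ and may change from line to line. We always assume
\[
1\le m\le c_0n,\qquad 1/c_0\le p\le c_0n,
\]
where $c_0=c_0(\gamma)$ is sufficiently small.

For a clean row and a model $\alpha\subseteq\{1,\dots,p\}$, the prediction error is $\sigma^2(\alpha)=\min_b\E(y-x_\alpha^\top b)^2$. The full model $\alpha_f$ has coefficient vector $\beta$ and prediction error $\sigma^2$. A model is \emph{correct} if it contains the support of $\beta$. Two models of equal size are \emph{neighbours} if they differ by exchanging one variable. The \emph{gap} between two models is
\[
\Delta(\alpha,\alpha')=\sigma^2(\alpha')/\sigma^2(\alpha)-1 .
\]

\subsection{Best Subset Selection with Fixed Weights}
For $w\in[0,\infty)^n$, let $W=\diag(w)$ and
\[
\RSS_w(\alpha)=\min_b\sum_{i=1}^n w_i(y_i-x_{\alpha i}^\top b)^2 .
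\]
Weighted BSS minimises this quantity over the candidates of each size. We say that $w$ \emph{prefers} $\alpha$ to $\alpha'$ if $\RSS_w(\alpha')>(1+\eta)\RSS_w(\alpha)$. Here $\eta\in(0,1/n]$ is an arbitrarily small numerical tolerance, on which no constant depends.

A \emph{fixed weighting} is any measurable, possibly randomised, rule that computes $w$ from $Z$ without reference to the candidate models. There is no limit on its running time. A \emph{refitted} weighting may also depend on the models being compared.

Robustness weights usually lie in
\[
\W=\Big\{w\in[0,1]^n:\ \sum_i w_i\ge n/2\Big\}.
\]
This includes the weights of the bisquare MM-estimator with a 50\% breakdown scale. Indeed, if its loss $\rho_1$ is normalised to have maximum one, then the weights are $(1-\rho_1)^{2/3}\ge 1-\rho_1$, and the fitted losses sum to at most $n/2$.

\section{Fixed Weights Against Refitting}\label{sec:main}
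We first describe a fixed weighting that attains all three rates, and then state the matching bounds.

\subsection{A Rate-Optimal Fixed Weighting}
Call a vector $r$ \emph{$\lambda$-spread} if $|r_T|^2\le\lambda|r|^2$ for every set $T$ of at most $m$ coordinates. For a large constant $C$, put
\[
\lambda=C(p/n+\varepsilon L),\qquad \mu=C\varepsilon L .
\]
Both are as small as we wish when $c_0$ is small. A set $S$ of $n-m$ rows is \emph{balanced} if $Z_S$ has full column rank and every vector in its column space is $\lambda$-spread.

\begin{algo}\label{alg}
Find a balanced set $S$ on which the least squares residual vector of the full model is $\mu$-spread. Return the indicator of $S$ as the weight vector. If there is no such set, return unit weights.
\end{algo}

The first requirement limits the joint leverage of any $m$ rows in $(X,y)$, and the second limits their residuals. The algorithm is a combinatorial search, and serves to show that the lower bounds are attained.

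\subsection{Selecting a Correct Model}
\begin{theorem}\label{thm:sel}
Consider neighbours $\alpha,\alpha'$ with $\alpha$ correct.
\begin{enumerate}[label=(\alph*)]
\item For every fixed weighting there are a configuration and such a pair with
\[
\Delta(\alpha,\alpha')\ge c\Big(\frac1n+\varepsilon^2+\frac{\varepsilon p}{n}\Big),
\qquad \Pb(w\text{ prefers }\alpha\text{ to }\alpha')\le\tfrac12+\gamma .
\]
\item In every configuration, Algorithm~\ref{alg} prefers $\alpha$ to $\alpha'$ with probability at least $1-\gamma$ whenever
\[
\Delta(\alpha,\alpha')\ge C\Big(\frac1n+\varepsilon^2L^2+\frac{\varepsilon Lp}{n}\Big).
\]
\item There is a refitted weighting for which (b) holds without the term $\varepsilon Lp/n$.
\end{enumerate}
\end{theorem}

Part (a) covers all non-negative weights, and says that they do essentially no better than a coin toss. Up to the factor $L$, fixing the weights is harmless if and only if $p\lesssim m+n/m$. Suppose, for example, that $p$ is proportional to $n$ and the gap is of order $\log n/n$, the scale of the usual information criteria. Fixed weights then tolerate $O(\log n)$ outliers, while refitting tolerates $c\sqrt{n/\log n}$.

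The configuration in (a) has nearly collinear predictors. No collinearity is needed if the weights are invariant, as those of an equivariant full-model fit are.

\begin{theorem}\label{thm:inv}
Let a fixed weighting take values in $\W$ and satisfy $w(X\Omega,\,y+Xb)=w(X,y)$ for all orthogonal $\Omega$ and all $b\in\R^p$. If $\varepsilon p\ge C$, there is a configuration with $\Sigma=I$ in which, with probability at least $1-\gamma$,
\[
n\log\{\RSS_w(\emptyset)/\RSS_w(\{1\})\}\ge c\,\varepsilon p .
\]
\end{theorem}

Here the response is pure noise. An exhaustive search with criterion $n\log\RSS_w(\alpha)+\delta(n)|\alpha|$ therefore misses the true model unless $\delta(n)\ge c\,\varepsilon p$. This applies to the bisquare MM weights of FAMM.

\subsection{Ranking Models Along the Solution Path}
Most comparisons along a best subset path involve two misspecified models. The price is then higher, and one outlier incurs all of it.

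\begin{theorem}\label{thm:path}
Consider models $\alpha,\alpha'$ of equal size.
\begin{enumerate}[label=(\alph*)]
\item Let $p\ge C\sqrt{n\log n}$. There is a matrix $\Sigma$, with condition number at most $C(n/p)^4$, that has the following property. Let a fixed weighting take values in $[0,1]^n$ and always satisfy $\sum_iw_i\ge an$, where $a\ge1/2$. Then there are a configuration with this $\Sigma$ and \emph{one} outlier, and a pair of models, such that
\[
\Delta(\alpha,\alpha')\ge cp/n,\qquad \Pb(w\text{ prefers }\alpha\text{ to }\alpha')\le1-a+\gamma .
\]
\item In every configuration, Algorithm~\ref{alg} prefers $\alpha$ to $\alpha'$ with probability at least $1-\gamma$ whenever $\Delta(\alpha,\alpha')\ge C(n^{-1/2}+\varepsilon L+p/n)$.
\item If each model is given its own weights, (b) holds without the term $p/n$. No procedure resolves all gaps of size $c(n^{-1/2}+\varepsilon)$ with probability above $1/2+\gamma$.
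\end{enumerate}
\end{theorem}

Part (a) holds even if $\Sigma$ is known to the weighting, and the failure becomes more certain as more of the data are retained. Some lower bound on the total weight is necessary, because a small random subsample usually avoids a single outlier.

The proof of (b) also covers any set $\mathcal A$ of candidates of equal size. With probability at least $1-\gamma$, the selected model has prediction error within a factor
\[
1+C\Big(\sqrt{\log(2|\mathcal A|)/n}+\varepsilon L+p/n\Big)
\]
of the best one. The last term matters when $\log|\mathcal A|\ll p^2/n$. For larger candidate sets it is absorbed by the sampling error.

\subsection{One Fit for All Contrasts}
The loss in Theorem~\ref{thm:sel} is not peculiar to weights. Let $\Sigma_x$ be the covariance matrix of the clean predictors.

\begin{theorem}\label{thm:con}
\leavevmode
\begin{enumerate}[label=(\alph*)]
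\item For every estimator $\hat\beta$ there are a configuration with $\Sigma_x=I$ and $\sigma=1$, and a fixed unit vector $u$, such that
\[
u^\top\beta\ge c\big(n^{-1/2}+\varepsilon+\sqrt{\varepsilon p/n}\big),\qquad \Pb(u^\top\hat\beta>0)\le\tfrac12+\gamma .
\]
\item Let $\hat\beta$ be the WLS estimator with the weights of Algorithm~\ref{alg}. For every configuration and every fixed $u$, with probability at least $1-\gamma$,
\[
|u^\top(\hat\beta-\beta)|\le C\sigma\,|\Sigma_x^{-1/2}u|\,\big(n^{-1/2}+\varepsilon L+\sqrt{\varepsilon Lp/n}\big).
\]
\item If the weights may depend on $u$, (b) holds without the term $\sqrt{\varepsilon Lp/n}$.
\end{enumerate}
\end{theorem}

\citet{hu73} asked how fast $p$ may grow if every contrast of a robust fit is to behave as it does in fixed dimension. Under contamination, Theorem~\ref{thm:con} shows that one fit can estimate every contrast at rate $n^{-1/2}$ only if $m^2+mp=O(n)$. This condition is also sufficient, up to factors of $L$.

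\section{Conclusion}\label{sec:conc}
Fixed weights can replace model-by-model robust fitting, at a logarithmic cost, when $p\lesssim\sqrt n$. Beyond that point they lose a polynomial factor at some contamination levels, and no improvement of the initial fit removes the loss. There are too many submodels for one weighting to anticipate, and an observation that looks ordinary in the full data can be extreme in the submodel of interest. In large problems it is therefore worth recomputing the weights for the models that reach the final comparison.

Our selection results concern the weighted residual sum of squares, which is the objective that Robust COMBSS relaxes. They do not cover the final bounded-loss bootstrap criterion of FAMM, and they do not conflict with consistency for fixed $p$. Two questions remain open: whether the logarithmic factors can be removed, and for which $(n,p,m)$ the fixed-weight rates can be attained in polynomial time.

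\appendix
\section{Theoretical Results}\label{app}
We allow failure probabilities $O(\gamma)$, with an absolute implied constant, and remove that constant by decreasing $\gamma$. In the lower bounds we draw the configuration and the question at random, in such a way that the clean rows are conditionally independent $N(0,\Sigma)$ vectors. If the draw has the required properties with probability $1-O(\gamma)$, averaging yields a fixed configuration and question.

We use four published results.
\begin{enumerate}[label=(F\arabic*)]
\item For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. A matrix of independent uniform signs of the same size has norm at most $C\sqrt a$ with probability at least $1-2e^{-a}$ \citep{ds01,ve18}.
\item If $s$ has independent uniform signs and $\Lambda\ge1$, then $|s^\top Ks-\tr K|\le C(\sqrt\Lambda\|K\|_F+\Lambda\|K\|)$ with probability at least $1-2e^{-\Lambda}$ \citep{rv13}.
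\item If $\Pi$ is a polynomial of degree at most four in independent standard Gaussian variables and $\E\Pi^2\ge1$, then $\Pb(|\Pi|\le\theta)\le C\theta^{1/4}$ \citep{cw01}.
\item There is an absolute constant $K_0$ such that, for each $d$, some $d\times2d$ matrix $F_0$ with $F_0F_0^\top=I$ represents every $u\in\R^d$ as $u=F_0a$ with $\max_j|a_j|\le K_0|u|/\sqrt d$ \citep{ka77,lv10}.
\end{enumerate}

\subsection{Upper Bounds}
Fix a set $G$ of $n-m$ clean rows and condition on the other rows. An index $S$ or $G$ indicates least squares on that set of rows.

The column space of $Z_G$ is that of a standard Gaussian matrix. By (F1) and a union bound over at most $e^{mL}$ sets of $m$ rows, $G$ is balanced with probability $1-O(\gamma)$. On $G$, the residual vector of one variable on a fixed set of others has a uniformly distributed direction. The same argument with a single column shows that it is $\mu$-spread with probability $1-O(\gamma)$. We work on these events for the finitely many residual vectors used below. In particular, Algorithm~\ref{alg} finds a set $S$.

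Both $S$ and $G$ differ from $S\cap G$ by at most $m$ rows. Since both are balanced,
\begin{equation}\label{eq:equiv}
(1-\lambda)|Z_Gb|^2\le|Z_Sb|^2\le(1-\lambda)^{-1}|Z_Gb|^2\qquad\text{for all }b\in\R^{p+1}.
\end{equation}

\paragraph{Theorem~\ref{thm:path}(b).} By \eqref{eq:equiv}, $\RSS_S(\alpha)/\RSS_G(\alpha)=1+O(\lambda)$ for all $\alpha$ at once. Moreover, $\RSS_G(\alpha)/\sigma^2(\alpha)$ has the $\chi^2_{n-m-|\alpha|}$ distribution. Chi-squared concentration gives the claim, and a union bound gives its extension to a candidate set $\mathcal A$.

\paragraph{Theorem~\ref{thm:con}(b).} For a given model, let $v=\hat\beta^S-\hat\beta^G$ be the difference of the two fits, and let $r=y-X\hat\beta^G$, evaluated on all rows. The normal equations give
\[
|X_Sv|^2=(Xv)_{S\setminus G}^\top\, r_{S\setminus G}-(Xv)_{G\setminus S}^\top\, r_{G\setminus S}.
\]
Using balance and \eqref{eq:equiv}, we obtain
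\begin{equation}\label{eq:stab}
|X_Sv|\le\sqrt\lambda\,\big(|r_{S\setminus G}|+2|r_{G\setminus S}|\big).
\end{equation}
For the full model, the residual vectors on $S$ and on $G$ are $\mu$-spread and have norms $\lesssim\sigma\sqrt n$. Hence $|r_{G\setminus S}|\lesssim\sigma\sqrt{\mu n}$ and $|r_{S\setminus G}|\le C\sigma\sqrt{\mu n}+\sqrt\lambda|X_Sv|$. Substituting into \eqref{eq:stab} gives
\begin{equation}\label{eq:full}
|X_Sv|\lesssim\sigma\sqrt{\lambda\mu n},\qquad |r_{S\setminus G}|\lesssim\sigma\sqrt{\mu n}.
\end{equation}
By \eqref{eq:equiv} and (F1), $|\Sigma_x^{1/2}v|\lesssim\sigma\sqrt{\lambda\mu}$. The clean fit satisfies $|u^\top(\hat\beta^G-\beta)|\lesssim\sigma|\Sigma_x^{-1/2}u|/\sqrt n$ with probability $1-O(\gamma)$. The claim follows because $\lambda\mu\lesssim\varepsilon^2L^2+\varepsilon Lp/n$.

\paragraph{Theorem~\ref{thm:sel}(b).} The model $\bar\alpha=\alpha\cup\alpha'$ is correct. Given $X_G$, the vector $\hat\beta^G_{\alpha_f}-\hat\beta^G_{\bar\alpha}$ is centred Gaussian with covariance at most $\sigma^2(X_G^\top X_G)^{-1}$. By balance and \eqref{eq:equiv}, the set $S\setminus G$ lies in
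\[
O^*=\{i\notin G:\ x_i^\top(X_G^\top X_G)^{-1}x_i\le1\},
\]
which does not depend on $y_G$. Markov's inequality gives $|X_{O^*}(\hat\beta^G_{\alpha_f}-\hat\beta^G_{\bar\alpha})|^2\lesssim m\sigma^2$. The second bound in \eqref{eq:full} therefore also holds for $\bar\alpha$. By \eqref{eq:stab}, so does the first.

Define
\[
D_S(\alpha)^2=\RSS_S(\alpha)-\RSS_S(\bar\alpha)=\min_{b\text{ supported on }\alpha}|X_S(\hat\beta^S_{\bar\alpha}-b)|^2,
\]
and define $D_S(\alpha')$ and $D_G$ likewise. Then
\[
D_S(\alpha)\le2D_G(\alpha)+C\sigma\sqrt{\lambda\mu n},\qquad
D_S(\alpha')\ge\tfrac12D_G(\alpha')-C\sigma\sqrt{\lambda\mu n}.
\]
Write $\Delta=\Delta(\alpha,\alpha')$. Given $X_G$, the variable $D_G(\alpha)/\sigma$ is distributed as $|N(0,1)|$, and $D_G(\alpha')/\sigma$ as $|N(\vartheta,1)|$, where $\vartheta^2/\Delta\sim\chi^2_{n-m-|\alpha|}$. So, with probability $1-O(\gamma)$,
\begin{equation}\label{eq:clean}
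D_G(\alpha)\lesssim\sigma,\qquad D_G(\alpha')\ge c\sigma\sqrt{n\Delta}-C\sigma .
\end{equation}
If $\Delta\ge C(1/n+\lambda\mu)$, we conclude that $\RSS_S(\alpha')-\RSS_S(\alpha)\ge c\sigma^2n\Delta>\RSS_S(\alpha)/n$, as required.

\paragraph{Refitted weights.} We now choose a balanced set $S$ on which a short list of residual vectors, specified below, is $\mu$-spread. The set $G$ again qualifies.

Let $r_1,r_2$ be the residual vectors of two variables on a common set of regressors, computed on $S$ with hat matrix $H$. Deleting a set $T$ of rows is equivalent to adding their indicators as regressors. It therefore reduces $r_1^\top r_2$ by
\[
r_{1,T}^\top(I-H_{TT})^{-1}r_{2,T}.
\]
If $|T|\le m$, balance gives $\|H_{TT}\|\le\lambda$. When $r_1$ and $r_2$ are $\mu$-spread, the reduction is then at most $2\mu|r_1||r_2|$ in absolute value. We apply this to pass from each of $S$ and $G$ to $S\cap G$.

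For Theorem~\ref{thm:path}(c), list the residual of $y$ on $\alpha$. Then $\RSS_S(\alpha)/\RSS_G(\alpha)=1+O(\mu)$, and we finish as in part (b).

For Theorem~\ref{thm:sel}(c), list the residuals on $\alpha$ of $y$ and of the variable in $\bar\alpha\setminus\alpha$, and let $\varrho(\alpha)$ be the cosine of the angle between them. Do the same for $\alpha'$. Both cosines change by $O(\mu)$ between $G$ and $S$. Since $\varrho(\alpha)^2=1-\RSS(\bar\alpha)/\RSS(\alpha)$, \eqref{eq:clean} gives $|\varrho_G(\alpha)|\lesssim n^{-1/2}$ and $|\varrho_G(\alpha')|\ge c\min(\sqrt\Delta,1)$. If $\Delta\ge C(1/n+\mu^2)$, then
\[
\frac{\RSS_S(\alpha')}{\RSS_S(\alpha)}=\frac{1-\varrho_S(\alpha)^2}{1-\varrho_S(\alpha')^2}
\ge1+\varrho_S(\alpha')^2-\varrho_S(\alpha)^2>1+\frac1n .
\]

For Theorem~\ref{thm:con}(c), change the basis of the predictors so that $u^\top\beta$ is the first coefficient. List the full-model residual $r_1$, and the residual $r_2$ of the first predictor on the other predictors. The vector $r_1$ is also the residual of $y-\hat\beta_1x_1$ on the other predictors, and $r_1^\top r_2=0$. Passing to $S\cap G$ thus changes $\hat\beta_1$ by at most $C\mu|r_1|/|r_2|$. By \eqref{eq:equiv} and chi-squared concentration, this is $\lesssim\mu\sigma|\Sigma_x^{-1/2}u|$ for both $S$ and $G$. \qed

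\subsection{The Dimension-Free Lower Bounds}\label{app:two}
These follow from the usual two-point argument \citep{cg18}. Let $x\sim N(0,I)$ and $e\sim N(0,1)$ be independent. For $r=1,2$, let $P_r$ be the law of $(x,y)$, where $y$ equals
\[
\theta x_r+e,\qquad x_1+x_2+\theta x_r+e,\qquad\text{or}\qquad(-1)^r\theta x_1+e
\]
for Theorems~\ref{thm:sel}, \ref{thm:path} and~\ref{thm:con} respectively. In the first two cases the model $\{r\}$ is better than $\{3-r\}$, with gaps $\theta^2$ and at least $\theta$. In the last case the contrast is $\pm\beta_1$.

The Kullback--Leibler divergence is at most $2\theta^2$. If $\theta=\gamma/\sqrt n$, the two clean samples are within $\gamma$ in total variation. If $\theta=\gamma\varepsilon$, the normalised maximum of the two densities can be written as $(1-\kappa)P_r+\kappa Q_r$ for both values of $r$, with $\kappa\le\gamma\varepsilon$. A sample from it has at most $m$ outliers with probability at least $1-\gamma$. In either case, no rule is right for both values of $r$ with probability above $1/2+O(\gamma)$.

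This proves the last claim of Theorem~\ref{thm:path}(c). It also reduces Theorems~\ref{thm:sel}(a) and~\ref{thm:con}(a) to their terms involving $p$, and allows us to assume $\varepsilon p\ge C$ when proving them.

\subsection{A Hidden Direction}\label{app:hidden}
We construct a direction that depends only on $\beta$ and the outliers. It is strongly aligned with $\beta$, yet nearly uncorrelated with every function of the data.

Let $d\le p$, $\kappa=\gamma^2\varepsilon$ and $\nu=n/\gamma^2$. Let $q_0$ and $q_1$ be the $N(0,1)$ and $N(0,2)$ densities, and put $f=(1-\kappa)q_0+\kappa q_1$. Draw independently
\[
\beta\sim N(0,I_d/\nu),\qquad \xi_i\sim N(0,I_d),\qquad J_i\sim\text{Bernoulli}(\kappa).
\]
Then draw $e_i\sim q_{J_i}$ and set $y_i=\xi_i^\top\beta+e_i$. Let $\Xi$ have rows $\xi_i^\top$. The outliers are $O=\{i:J_i=1\}$, and $|O|\le m$ with probability at least $1-\gamma^2$. With $\phi=-f'/q_1$, define
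\[
V=\frac1{\sqrt{\kappa n}}\sum_{i\in O}\phi(e_i)\xi_i,\qquad U=\nu\sqrt{\kappa/n}\;\beta-V .
\]
Given $\beta$, $O$ and the rows in $O$, the vector $U$ is fixed and the other rows are clean.

\begin{lemma}\label{lem:hidden}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $V$ is centred and independent of $\beta$, with $\E VV^\top\preceq4I$. Also $\E|U|^2\le5d$.
\item Let $A$ be a matrix with $\|A\|_F\le1$ that is a function of $(\Xi,y)$ and independent randomness. Then $\E|AU|^2\le C$.
\item Let $g\sim N(0,I_d)$ be independent of everything else, let $\tau\in(0,1]$ depend only on $\gamma$, and put $u=g+\tau U$. If $\varepsilon d\ge C$, then $|u|\le\sqrt{6d/\gamma}$ and $u^\top\beta\ge c\,d\sqrt{\varepsilon/n}$ with probability $1-O(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi=-f'/f$ and $\pi=\kappa q_1/f$. Since $(q_0/q_1)(e)=\sqrt2\exp(-e^2/4)$, direct calculation gives
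\[
\psi(e)=e\{1-\pi(e)/2\},\qquad |\phi(e)|\le\sqrt2|e|,\qquad \pi\phi=\kappa\psi,
\]
\[
\pi(1-\pi)\phi^2=\kappa(1-\kappa)\psi^2q_0/q_1\le3\kappa .
\]
The function $\pi$ increases with $|e|$, so $\psi'\le1$. Part (i) follows from the bound on $\phi$ and from $\kappa\nu/n=\varepsilon\le1$.

For (ii), the gradient of the log posterior density of $\beta$ is $D=\sum_i\psi(e_i)\xi_i-\nu\beta$, and
\[
U=-\sqrt{\kappa/n}\;D-\frac1{\sqrt{\kappa n}}\sum_{i=1}^n\{J_i-\pi(e_i)\}\phi(e_i)\xi_i .
\]
Integration by parts under the posterior gives
\[
\E(DD^\top\mid\Xi,y)=\E\Big\{\sum_i\psi'(e_i)\xi_i\xi_i^\top+\nu I\;\Big|\;\Xi,y\Big\}\preceq(\|\Xi\|^2+\nu)I .
\]
Given $(\beta,\Xi,y)$, the $J_i$ are independent with means $\pi(e_i)$. The second term of $U$ is therefore conditionally centred, with covariance at most $3\|\Xi\|^2I/n$. Hence
\[
\E(UU^\top\mid\Xi,y)\preceq(4\|\Xi\|^2/n+1)I,
\]
and (F1) gives (ii).

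For (iii), the norm bound is Markov's inequality. Next,
\[
u^\top\beta=\tau\sqrt{\kappa/n}\;\nu|\beta|^2+\beta^\top(g-\tau V).
\]
Here $\nu|\beta|^2\sim\chi^2_d$, and the last term has second moment at most $5d/\nu$. The first term dominates when $\varepsilon d$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}(a)]
Take $d=p$ and $X=\Xi$. By Lemma~\ref{lem:hidden}(iii), $u^\top\beta/|u|\ge c\sqrt{\varepsilon p/n}$ with probability $1-O(\gamma)$. If $\hat\beta=0$, the event $u^\top\hat\beta>0$ fails. Otherwise put $b=\hat\beta/|\hat\beta|$. Given $(b,U)$, the variable $b^\top u$ is $N(\tau b^\top U,1)$. By Lemma~\ref{lem:hidden}(ii), $\Pb(u^\top\hat\beta>0)\le1/2+C\tau$. Now choose $\tau$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sel}(a)}
We encode the hidden direction as a subset of predictors. The following lemma allows a passage to a limiting design, uniformly in the weights.

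\begin{lemma}\label{lem:limit}
Let $n\times\ell$ matrices $B_t$ converge to $B_0$ as $t\to0$. Suppose that all maximal minors of $B_0$ and of $(B_0,y)$ are non-zero, with $n>\ell$. Then the weighted residual sum of squares of $y$ on $B_t$ is $1+o(1)$ times that on $B_0$, uniformly over $w\in[0,\infty)^n$.
\end{lemma}

\begin{proof}
If at most $\ell$ weights are positive, both sums vanish for small $t$. Otherwise the residual sum of squares equals
\[
\det\{(B_t,y)^\top W(B_t,y)\}\big/\det(B_t^\top WB_t).
\]
By the Cauchy--Binet formula, each determinant is a sum of squared minors multiplied by products of weights. Each squared minor is $1+o(1)$ times its limit.
\end{proof}

\paragraph{Step 1: two discrete directions.} Let $\tau>0$ be a small constant, chosen in Step 4. Put
\[
M=K_0\sqrt{6/\gamma},\qquad R=\lceil M^2/\tau^2\rceil,\qquad d=\lfloor(p-2)/(8R+1)\rfloor,\qquad k=2Rd .
\]
Let $F=(M/R)[F_0,\dots,F_0]$ consist of $R$ copies of the matrix in (F4), so that $FF^\top\preceq\tau^2I$.

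If $|u|\le\sqrt{6d/\gamma}$, then $u=F_0a$ with $\max_j|a_j|\le M$. Draw $s\in\{\pm1\}^k$ with independent coordinates, whose means are $R$ copies of $a/M$. Then $Fs$ has mean $u$ and covariance at most $\tau^2I$. We call $Fs$ the \emph{rounding} of $u$. Longer vectors are left unchanged.

Take the variables of Appendix~\ref{app:hidden} and independent $g_1,g_2\sim N(0,I_d)$. Let $u_1$ and $u_2$ be independent roundings of $g_1+\tau U$ and $g_2$. By Lemma~\ref{lem:hidden}(ii), every matrix $A$ as in that lemma satisfies
\begin{equation}\label{eq:pert}
\E|A(u_r-g_r)|^2\le C\tau^2,\qquad r=1,2 .
\end{equation}
With probability $1-O(\gamma)$, both $u_r$ are non-zero, have norm $\lesssim\sqrt d$, and are of the form $Fs_r$. Outside this event the configuration may be defined arbitrarily.

Let $\beta^0$ be the projection of $\beta$ onto $u_2^\perp$. As $u_2$ is independent of $\beta$, we have $\E|\beta-\beta^0|^2\le1/\nu$. Rounding $g_1+\tau U$ and replacing $\beta$ by $\beta^0$ each change their inner product by $\lesssim\sqrt{d/n}$ with probability $1-O(\gamma)$. Since $\varepsilon d$ is large, Lemma~\ref{lem:hidden}(iii) gives
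\begin{equation}\label{eq:signal}
(u_1^\top\beta^0)^2/|u_1|^2\ge c\,\varepsilon p/n
\end{equation}
with probability $1-O(\gamma)$.

\paragraph{Step 2: the design.} Add to each row independent standard normal variables $\omega_r$, $h_{rl}$ and $\zeta_{rl\pm}$, for $r=1,2$ and $l\le k$. For a small $t>0$, the predictors are
\[
\omega_1,\quad\omega_2,\qquad x_{rl\pm}=h_{rl}\pm t\omega_r+t^3\zeta_{rl\pm},\qquad
x_j=t^2\xi_j+\sum_{r,l}F_{jl}h_{rl}\quad(j\le d).
\]
There are $2+4k+d\le p$ of them, and their covariance matrix is non-singular. Any remaining predictors are independent noise.

Let $\alpha_r$ consist of $\omega_r$, all the $x_j$, and the variables $x_{1,l,s_{1l}}$ and $x_{2,l,s_{2l}}$ for $l\le k$. The models $\alpha_1$ and $\alpha_2$ are neighbours. With $\tilde\zeta_j=\sum_{r,l}F_{jl}\zeta_{r,l,s_{rl}}$, both of their spans contain
\begin{equation}\label{eq:elim}
x_j-\sum_{r,l}F_{jl}\,x_{r,l,s_{rl}}=t^2(\xi_j-t\tilde\zeta_j)-t(u_{1j}\omega_1+u_{2j}\omega_2).
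\end{equation}
In $\alpha_1$ we can remove the term in $\omega_1$. A combination of \eqref{eq:elim} with coefficient vector $v\perp u_2$ then gives $v^\top(\xi-t\tilde\zeta)$ after rescaling. The coefficient vector $u_2$ gives $\omega_2+O(t)$. Thus the span of $\alpha_1$ has a basis that converges, as $t\to0$, to a basis of
\[
\mathcal L(u_2),\qquad\text{where}\quad\mathcal L(u)=\operatorname{span}\{\omega_1,\ \omega_2,\ h_{rl},\ v^\top\xi:\ v\perp u\}.
\]
In the same way, the span of $\alpha_2$ converges to $\mathcal L(u_1)$.

\paragraph{Step 3: the configuration.} Keep the responses $\xi_i^\top\beta+e_i$ on $O$. Give the clean rows the responses $(\xi_i-t\tilde\zeta_i)^\top\beta^0+e_i$. Then $\alpha_1$ is correct, because $\beta^0\perp u_2$. As $t\to0$, the gap $\Delta(\alpha_1,\alpha_2)$ converges to the left side of \eqref{eq:signal}. For small $t$ it is therefore at least $c\,\varepsilon p/n$ with probability $1-O(\gamma)$.

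Compare this experiment with the \emph{reference experiment}, in which every response is $\xi_i^\top\beta+e_i$. Condition on all variables except the clean errors. The two experiments then differ by a shift of a standard Gaussian vector, and the expected norm of the shift is at most $\sqrt{n/\nu}+O(t)=\gamma+O(t)$. Their total variation distance, jointly with $(s_1,s_2)$, is therefore $O(\gamma)$ for small $t$. It suffices to bound the probability of preferring $\alpha_1$ in the reference experiment.

\paragraph{Step 4: the comparison.} In the reference experiment, $w$ is a function of $(\Xi,y)$ and independent randomness. The limiting bases and $y$ are almost surely in general position, since $u_1$ and $u_2$ take finitely many values. By Lemma~\ref{lem:limit}, we can fix $t$ so small that the following holds with probability $1-O(\gamma)$, for all $w$ at once: if the weighted residual sum of squares on $\mathcal L(u_1)$ is at most that on $\mathcal L(u_2)$, then $w$ does not prefer $\alpha_1$ to $\alpha_2$.

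If fewer than $2k+d+2$ weights are positive, both sums vanish. Otherwise, regress $y$ on $(\omega_1,\omega_2,h,\xi)$ by WLS. Let $b$ be the coefficient vector of $\xi$, and let $Q\succ0$ be the corresponding block of the inverse weighted Gram matrix. Restricting this fit to $\mathcal L(u)$ increases the residual sum of squares by $(u^\top b)^2/u^\top Qu$.

If $b=0$, the two sums are equal. In these degenerate cases $\alpha_1$ is not preferred, and we replace $(b,Q)$ by an arbitrary fixed unit vector and the identity. We may thus normalise $|b|=1$. It remains to show that
\[
\Pi(u_1,u_2)=(b^\top u_2)^2\,u_1^\top Qu_1-(b^\top u_1)^2\,u_2^\top Qu_2
\]
is non-negative with probability at least $1/2-O(\gamma)$.

Put $P=I-bb^\top$, $q=PQb$ and $A=Q^{1/2}P$, and rescale $Q$ so that $|q|+\|A\|_F^2=1$. With $a_r=b^\top u_r$, the terms in $b^\top Qb$ cancel, leaving
\begin{equation}\label{eq:Pi}
\Pi(u_1,u_2)=a_2^2\big(2a_1q^\top u_1+|Au_1|^2\big)-a_1^2\big(2a_2q^\top u_2+|Au_2|^2\big).
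\end{equation}
Condition on $(b,Q)$, which is independent of $(g_1,g_2)$. The variable $\Pi(g_1,g_2)$ is symmetric about zero. Its conditional mean given $(a_1,a_2)$ is $\|A\|_F^2(a_2^2-a_1^2)$, which has second moment $4\|A\|_F^4$. Its part that is odd in $a_1$ has second moment $12|q|^2$. Hence $\E\,\Pi(g_1,g_2)^2\ge1$, and (F3) gives
\[
\Pb\{\Pi(g_1,g_2)>\theta\}\ge\tfrac12-C\theta^{1/4}.
\]
Choose $\theta$ so that the last term is at most $\gamma$.

Formula \eqref{eq:Pi} is a fixed polynomial in the six quantities $b^\top u_r$, $q^\top u_r$ and $|Au_r|$. At $(g_1,g_2)$ these have second moments at most one. By \eqref{eq:pert}, they change by $O(\tau)$ in $L^2$ when $g_r$ is replaced by $u_r$. For $\tau$ small, depending only on $\gamma$, we therefore have $|\Pi(u_1,u_2)-\Pi(g_1,g_2)|\le\theta$ with probability $1-O(\gamma)$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}
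\begin{lemma}\label{lem:gram}
Let $\Psi$ be an $n\times\ell$ standard Gaussian matrix with $\ell\le cn$. With probability at least $1-Ce^{-cn}$, we have $\|\Psi\|\le2\sqrt n$ and $\Psi^\top W\Psi\succeq cnI$ for all $w\in\W$.
\end{lemma}

\begin{proof}
The norm bound is (F1). For a fixed unit vector $v$, with probability at least $1-e^{-cn}$, at most $n/4$ coordinates of $\Psi v$ are below $0.1$ in absolute value. Then $|W^{1/2}\Psi v|\ge\sqrt n/20$ for all $w\in\W$. Take a union bound over a $1/80$-net of the sphere with at most $161^\ell$ points, and extend to the sphere by the norm bound.
\end{proof}

Use Appendix~\ref{app:hidden} with $d=p$, $X=\Xi$ and $u=g+U$. Put $\Gamma=X^\top WX$ and $h=X^\top We=X^\top Wy-\Gamma\beta$. Then
\[
h^\top U=(X^\top Wy)^\top U-\nu\sqrt{\kappa/n}\;\beta^\top\Gamma\beta+\beta^\top\Gamma V .
\]
By invariance $w(X,y)=w(X,e)$, so $(\Gamma,V)$ is independent of $\beta$. Lemmas~\ref{lem:hidden} and~\ref{lem:gram} give, with probability $1-O(\gamma)$,
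\[
|(X^\top Wy)^\top U|\lesssim|X^\top Wy|\lesssim|h|+\sqrt{np},\qquad
|\beta^\top\Gamma V|\lesssim\sqrt{np},\qquad
\nu\sqrt{\kappa/n}\;\beta^\top\Gamma\beta\ge cp\sqrt m .
\]
As $\varepsilon p$ is large, $p\sqrt m$ dominates $\sqrt{np}$. Hence $|h|+|h^\top U|\ge cp\sqrt m$.

Given everything except $g$, the variable $h^\top u$ is $N(h^\top U,|h|^2)$. A normal variable lies within $\theta(|\text{mean}|+\text{standard deviation})$ of zero with probability at most $C\theta$. Thus $|h^\top u|/|u|\ge c\sqrt{mp}$ with probability $1-O(\gamma)$.

Let $\Omega$ be an orthogonal matrix, determined by $u$, whose first column is $u/|u|$. Consider the data $(X\Omega,e)$. Their clean rows are conditionally $N(0,I)$, and their weights are still $w$. For these data,
\[
\RSS_w(\emptyset)-\RSS_w(\{1\})=\frac{(h^\top u)^2}{u^\top\Gamma u}\ge c\,\varepsilon p,\qquad
\RSS_w(\emptyset)\le|e|^2\lesssim n ,
\]
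with probability $1-O(\gamma)$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:path}(a)}
To each row we attach a model in which that row has a very large residual. We then show that no choice of the other weights compensates for this in most of these models at once.

\begin{lemma}\label{lem:chaos}
Let $B$ be an $n\times k$ standard Gaussian matrix with sign matrix $S_B$, and let $K$ be a fixed $n\times n$ matrix. For $\Lambda\ge1$, with probability at least $1-Ce^{-\Lambda}$,
\[
\big|\tr(S_B^\top KB)-k\sqrt{2/\pi}\,\tr K\big|\le C\big(\sqrt{k\Lambda}\,\|K\|_F+\Lambda\|K\|\big).
\]
\end{lemma}

\begin{proof}
Write $B=\sqrt{2/\pi}\,S_B+E$. Applying (F2) to $I_k\otimes K$ controls $\tr(S_B^\top KS_B)$. Given $S_B$, the entries of $E$ are independent, centred and sub-Gaussian. So $|\tr(S_B^\top KE)|\lesssim\sqrt\Lambda\|K^\top S_B\|_F$ with probability at least $1-2e^{-\Lambda}$. Applying (F2) to $I_k\otimes KK^\top$ gives $\|K^\top S_B\|_F^2\lesssim k\|K\|_F^2+\Lambda\|K\|^2$ with the same probability.
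\end{proof}

\paragraph{Step 1: the design.} Put $k=\lfloor p/8\rfloor$, $\delta=\gamma k/(16n)$ and $\mathcal V=\{\pm1,\pm(1+\delta)\}$. Let $t=c_1\delta$ for a small constant $c_1$. From independent standard normal variables $h_l$, $\xi_l$, $\zeta_{l,v}$ and $\zeta_0$, form
\[
x_{l,v}=h_l+tv\xi_l+t^2\zeta_{l,v}\quad(l\le2k,\ v\in\mathcal V),\qquad
y=k^{-1/2}\sum_{l=1}^{2k}h_l+t^2\zeta_0 .
\]
Each factor $h_l$ thus has four noisy proxies. Any remaining predictors are independent standard normal. The resulting covariance matrix satisfies $t^4I\preceq\Sigma\preceq CI$, which gives the stated condition number.

Draw all $n$ rows from this law. Let $\Psi$ be the $n\times(12k+1)$ matrix of the variables $h,\xi,\zeta$, and let $H$ and $\Xi$ be its first two blocks. We work on the event of Lemma~\ref{lem:gram} for $\Psi$.

For $v\in\mathcal V^{2k}$, let $\alpha(v)=\{x_{l,v_l}:l\le2k\}$. Every residual in this model has the form
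\[
y-k^{-1/2}\sum_l(1+tb_l)x_{l,v_l}=-tk^{-1/2}\Big\{\sum_l(b_lh_l+v_l\xi_l)+t\rho\Big\},
\]
where $\rho$ is a combination of the variables $\xi,\zeta$ whose coefficient vector has norm at most $C(|b|+|v|)$. The matrices $\Psi^\top W\Psi$ have bounded condition number. Minimising over $b$ therefore gives, uniformly in $v$ and $w\in\W$,
\begin{equation}\label{eq:red}
\RSS_w(\alpha(v))=\frac{t^2}{k}\{1+O(t)\}R_w(v),\qquad
\sigma^2(\alpha(v))=\frac{t^2}{k}\{1+O(t)\}|v|^2 .
\end{equation}
Here
\[
R_w(v)=\min_b|W^{1/2}(\Xi v+Hb)|^2=v^\top\Xi^\top M\Xi v,\qquad M=W-WH(H^\top WH)^{-1}H^\top W .
\]
Note that $0\preceq M\preceq W$ and $\tr(W-M)\le2k$.

\paragraph{Step 2: a bound for all weights.} Split $\Xi=(A,B)$ into two $n\times k$ blocks, with sign matrices $S_A$ and $S_B$. Let $v_i^\pm$ be the $i$th row of $(S_A,\pm S_B)$. Then
\[
R_w(v_i^+)-R_w(v_i^-)=4Y_i,\qquad Y_i=(S_AA^\top MBS_B^\top)_{ii}.
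\]
Fix $w\in\W$ with coordinates in $n^{-2}\mathbb Z$, and a set $J$ of rows with diagonal indicator matrix $D_J$. We have
\[
\sum_{i\in J}Y_i=\tr(S_B^\top K_1B),\qquad \tr K_1=\tr(S_A^\top K_2A),
\]
where $K_1=D_JS_AA^\top M$ and $K_2=D_JM$. The matrix $K_1$ depends only on $(A,H)$, and $K_2$ only on $H$. By (F1) we may assume $\|A\|,\|S_A\|\lesssim\sqrt n$. Then $\|K_1\|\lesssim n$ and $\|K_1\|_F\lesssim n\sqrt k$, while $\|K_2\|\le1$ and $\|K_2\|_F\le\sqrt n$.

Apply Lemma~\ref{lem:chaos} to both traces with $\Lambda=4n\log n$. There are at most $e^{3n\log n}$ pairs $(w,J)$. With probability $1-O(\gamma)$, all of them satisfy
\[
\sum_{i\in J}Y_i\ge\frac2\pi k^2\Big(\sum_{i\in J}w_i-2k\Big)-C\big(nk\sqrt\Lambda+n\Lambda\big).
\]
Since $C\sqrt{n\log n}\le p\le c_0n$, the right side exceeds $\gamma nk^2/2$ whenever $\sum_{i\in J}w_i\ge\gamma n$.

Take $J=\{i:Y_i<\gamma k^2/2\}$. It follows that $\sum_{i\in J}w_i<\gamma n$. If $\sum_iw_i\ge an$, at least $(a-\gamma)n$ rows therefore lie outside $J$. For each of them, the bound $R_w(v_i^-)\le8nk$ gives
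\begin{equation}\label{eq:ratio}
R_w(v_i^+)/R_w(v_i^-)\ge1+\gamma k/(4n)=1+4\delta .
\end{equation}
For a general $w\in\W$, round its coordinates up to the grid. By Lemma~\ref{lem:gram}, this changes every $R_w(v)$ by a factor $1+O(n^{-2})$. So \eqref{eq:ratio} holds up to that factor, for at least $(a-\gamma)n$ rows, simultaneously for all weights with total at least $an$.

\paragraph{Step 3: the outlier.} Choose $i$ uniformly at random and declare row $i$ to be the outlier. Put $\alpha=\alpha(v_i^+)$ and $\alpha'=\alpha((1+\delta)v_i^-)$. Given $i$ and the $i$th row of $\Psi$, these models are fixed and the other rows are clean. For $c_1$ small, \eqref{eq:red} gives $\Delta(\alpha,\alpha')\ge\delta\ge cp/n$. By \eqref{eq:red} and \eqref{eq:ratio}, with probability at least $a-O(\gamma)$,
\[
\frac{\RSS_w(\alpha)}{\RSS_w(\alpha')}\ge\frac{1+4\delta}{(1+\delta)^2}\,(1-Ct-Cn^{-2})>1 .
\]
On this event the worse model has the smaller weighted residual sum of squares. \qed

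\end{document}
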